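# Randomized computation of competitive equilibria of indivisible commodities with $\tilde O(mn^2+n^3)$ evaluations of integer-valued $\mathrm M^\natural$-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the economy of Murota and Tamura, in which $m$ agents with $\mathrm M^\natural$-convex costs or quasilinear $\mathrm M^\natural$-concave utilities trade multiple units of $n$ indivisible commodities. We assume that the functions are integer-valued, have bounded effective domains, and are given by evaluation oracles together with one point of each domain. We give a randomized, always correct algorithm that finds a competitive equilibrium, or shows that none exists, with $\tilde O(mn^2+n^3)$ evaluations in expectation. Here $\tilde O$ hides a factor polylogarithmic in $m$, $n$ and the bounds on quantities and values. Instances with infinite costs show that $\Omega(mn^2)$ evaluations are necessary. Hence the algorithm is optimal up to the hidden factor when $m\ge n$.

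## 1 Introduction

This paper asks how many values of the agents' cost and utility functions are needed to compute a competitive equilibrium of indivisible commodities. We answer the question, up to polylogarithmic factors, for integer-valued $\mathrm M^\natural$-convex costs and $\mathrm M^\natural$-concave utilities on bounded domains, when the number $m$ of agents is at least the number $n$ of commodities.

Kelso and Crawford (1982) and Gul and Stacchetti (1999) proved that equilibria exist under the gross substitutes condition. Fujishige and Yang (2003) identified this condition with $\mathrm M^\natural$-concavity for set functions. Danilov, Koshevoy and Murota (2001) treated production and multiple units. For that model, Murota and Tamura (2001, Theorem 4.8) showed that existence can be decided, and an equilibrium found, in polynomial time. Their first phase obtains an allocation from an M-convex submodular flow problem on $(m+1)(n+1)$ vertices, and their second phase obtains prices from shortest paths. The first phase dominates the cost: the flow algorithms of Iwata and Shigeno (2002) and Iwata, Moriguchi and Murota (2005) have bounds of high degree in the number of vertices.

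Many later algorithms work with prices. Nisan and Segal (2006) applied the ellipsoid method to the dual linear program. Paes Leme and Wong (2020) found equilibrium prices for gross substitutes from $\tilde O(n)$ aggregate demands by a cutting plane method. For buyers of commodities in unit supply, they also gave an algorithm with $\tilde O(mn+n^3)$ evaluations. With multiple units, one demand of one agent costs $\tilde O(n^3)$ evaluations by the algorithms of Shioura (2004) and Tamura (2005). A cutting plane method that consults every agent in every iteration thus spends $\tilde O(mn^4)$ evaluations, and a quadratic demand routine would only reduce this to $\tilde O(mn^3)$. The method of Dong, Jiang, Lee, Padmanabhan and Ye (2022) for sums of convex functions also uses $\tilde O(mn)$ demands here. In dynamic auctions with multiple units, Eickhoff, Neuwohner, Peis, Rieken, Vargas Koch and Végh (2023) use $O(mn^3)$ exchange queries for each price adjustment.

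Our contribution is a randomized replacement for the first phase of Murota and Tamura. For integer-valued functions on bounded domains, with one point of each domain given, it yields an equilibrium and the extreme equilibrium price vectors, whenever they exist, with $\tilde O(mn^2+n^3)$ evaluations and $\tilde O(mn^2+n^4)$ arithmetic operations in expectation. We also show that $\Omega(mn^2)$ evaluations are necessary. For $m\ge n$, computing an equilibrium therefore takes about as many evaluations as testing each agent's bundle once for local optimality. A gap remains for $m<n$. The lower bound uses infinite costs, which the model allows. It does not apply to the unit-supply setting of Paes Leme and Wong, and we do not improve their bound there.

The new ingredient is a sampling inequality (Theorem 3.7). If agents can gain much by changing their bundles, then either one of them can gain noticeably by exchanging just two commodities, or a noticeable gain appears often enough in random samples of agents and commodities. This lets a cutting plane method find a cut at the price of only $\tilde O(1+m/n)$ demands. The other ingredients are borrowed. We use level sets of a lower model as in Lemaréchal, Nemirovskii and Nesterov (1995). We update only some summands at a time, as in incremental methods (e.g., Sugishita, Grothey and McKinnon, 2021). We isolate an optimal solution as in Klivans and Spielman (2001); Paes Leme and Wong also use random perturbation.

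Section 2 states the model. Section 3 recalls facts on M-convexity and proves the sampling inequality. Section 4 gives the algorithm and the lower bound.

## 2 The Model

For a function $f$ on an integer lattice, $\operatorname{dom}f$ is the set on which $f$ is finite, and $f[p](x)=f(x)+\langle p,x\rangle$. We write $\chi_S$ for the characteristic vector of $S$, $\chi_i$ for $\chi_{\{i\}}$, and $\vee$, $\wedge$ for the componentwise maximum and minimum.

Let $K$, $H$ and $L$ be the sets of commodities, consumers and producers, with $n=|K|\ge2$ and $m=|H|+|L|\ge2$. Consumer $h$ has an $\mathrm M^\natural$-concave utility function $U_h:\mathbf Z^K\to\mathbf R\cup\{-\infty\}$. Producer $l$ has an $\mathrm M^\natural$-convex cost function $C_l:\mathbf Z^K\to\mathbf R\cup\{+\infty\}$. These terms are defined in Section 3.1. The total endowment is $x^\circ\in\mathbf Z^K_+$.

As in Murota and Tamura (2001), utilities are quasilinear in money and budgets never bind. An *equilibrium* then consists of consumptions $x_h$, productions $y_l$ and a price vector $p$ with

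$$x_h\in\arg\max U_h[-p],\qquad y_l\in\arg\min C_l[-p],\qquad \sum_{h\in H}x_h=x^\circ+\sum_{l\in L}y_l,\qquad p\ge0 .$$

We make the following assumption on the input.

**(A)** Positive integers $D$ and $W$ are given. Each $U_h$ and $C_l$ has its effective domain in $[-D,D]^K$, and its finite values are integers in $[-W,W]$. It is given by an evaluation oracle and one point of its effective domain.

An *evaluation* is one oracle call, including the writing of its argument. Arithmetic operations on reals have unit cost; they include comparison, rounding, square roots and drawing a uniform random number. The notation $\tilde O$ hides a fixed power of $\log(mnDW)$. We assume $\|x^\circ\|_\infty\le mD$, since otherwise there is no equilibrium.

To treat all agents alike, put $v_h=U_h$ and $v_l(x)=-C_l(-x)$. For any finite family $(v_a)$ of functions with bounded nonempty effective domains, an *allocation* is a family of vectors $x_a\in\operatorname{dom}v_a$ with $\sum_ax_a=x^\circ$. It is *optimal* if it maximizes the *value* $\sum_av_a(x_a)$. A vector $p\in\mathbf R^K$ *supports* it if $x_a\in\arg\max v_a[-p]$ for all $a$. With $x_l=-y_l$, an equilibrium is an allocation together with a nonnegative supporting vector.

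**Lemma 2.1** *For every $p\in\mathbf R^K$, the value of an allocation is at most $\langle p,x^\circ\rangle+\sum_a\max v_a[-p]$, with equality if and only if $p$ supports it. Hence a supported allocation is optimal, and a vector supporting some allocation supports every optimal allocation.*

**Proof.** The value of $(x_a)$ equals $\langle p,x^\circ\rangle+\sum_av_a[-p](x_a)$. Compare the two sums term by term. ∎

## 3 M-convexity

### 3.1 Definitions

Let $V$ be a finite set. A function $f:\mathbf Z^V\to\mathbf R\cup\{-\infty\}$ with $\operatorname{dom}f\neq\emptyset$ is *M-concave* if it satisfies

**(EXC)** whenever $x,y\in\operatorname{dom}f$ and $x(i)>y(i)$, there is a $j$ with $x(j)<y(j)$ and
$$f(x)+f(y)\le f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$

Let $\hat K=\{0\}\cup K$, and put $\hat x=(-\sum_kx(k),\,x)\in\mathbf Z^{\hat K}$ for $x\in\mathbf Z^K$. The *lift* of a function $v$ on $\mathbf Z^K$ takes the value $v(x)$ at $\hat x$ and $-\infty$ at all other points. The function $v$ is *$\mathrm M^\natural$-concave* if its lift is M-concave, and *$\mathrm M^\natural$-convex* if $-v$ is $\mathrm M^\natural$-concave. When working in $\mathbf R^K$ we use the conventions $\chi_0=0$ and $p(0)=0$.

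**Theorem 3.1** (see Murota, 2003, Chapter 6)

(a) *M-concavity and $\mathrm M^\natural$-concavity are preserved by multiplication by a positive number, addition of an affine function, translation, the substitution $x\mapsto-x$, and restriction to a box that meets the effective domain.*

(b) *M-concave functions and separable concave functions are $\mathrm M^\natural$-concave. So is the convolution $y\mapsto\sup_z\{f_1(z)+f_2(y-z)\}$ of two $\mathrm M^\natural$-concave functions, provided it never equals $+\infty$.*

(c) *An $\mathrm M^\natural$-concave function satisfies $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$.*

(d) *An $\mathrm M^\natural$-concave function agrees with its concave closure at all integer points.*

By (a), all the $v_a$ of Section 2 are $\mathrm M^\natural$-concave. The next two theorems hold for any finite family $(v_a)$ of real-valued $\mathrm M^\natural$-concave functions with bounded effective domains.

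**Theorem 3.2** (Danilov et al., 2001; Murota, 2003) *Every optimal allocation has a supporting vector.*

Indeed, by (b) and (d) the convolution of the $v_a$ has a supergradient at $x^\circ$, and this vector gives equality in Lemma 2.1.

**Theorem 3.3** (Murota and Tamura, 2001, Section 4) *A vector $p$ supports an allocation $(x_a)$ if and only if*

$$p(j)-p(i)\le\min_a\{v_a(x_a)-v_a(x_a+\chi_i-\chi_j)\}\qquad(i,j\in\hat K,\ i\ne j).$$

*Shortest path computations on $\hat K$ decide whether this system has a solution and whether it has a nonnegative solution. In the latter case they give the smallest nonnegative solution and, if the nonnegative solutions form a bounded set, the largest.*

For $N$ agents this takes $O(Nn^2)$ evaluations and $O(Nn^2+n^3)$ arithmetic operations.

### 3.2 Computation of a demand

We need to maximize a single M-concave function with a nearly quadratic number of evaluations. A variant of the domain reduction method of Shioura (1998) does this. It serves only as a subroutine, and we include the proof for completeness.

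**Theorem 3.4** (Shioura, 1998; Murota, 2003, Theorem 6.28) *Let $f$ be M-concave with bounded effective domain, and let $x\in\operatorname{dom}f$ and $i\in V$. If $y=x-\chi_i+\chi_j$ maximizes $f$ over all choices of $j\in V$, then some maximizer $x^*$ of $f$ has $x^*(j)\ge y(j)$. If $y=x+\chi_i-\chi_j$ maximizes $f$ over all choices of $j\in V$, then some maximizer has $x^*(j)\le y(j)$.*

**Lemma 3.5** *Let $f$ be M-concave with $\operatorname{dom}f\subseteq[-R,R]^V$ for an integer $R\ge2$. Given a point of $\operatorname{dom}f$, one can find a maximizer with $O(|V|^2\log^2R)$ evaluations and arithmetic operations.*

**Proof.** We keep a point $x\in\operatorname{dom}f$ and an integer box $[\underline b,\overline b]$ that contains $x$ and a maximizer of $f$. The initial box is $[-R,R]^V$. Let $f'$ be the restriction of $f$ to the current box, and let $b=\lceil(\underline b+\overline b)/2\rceil$. Call an index $i$ *high* if $x(i)>b(i)$ and *low* if $x(i)<b(i)$. Until the box is a point, we perform rounds of three kinds.

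*Case 1: some $i$ is high.* For each low $j$ in turn, replace $x$ by $x+\mu(\chi_j-\chi_i)$. Here $\mu$ is the largest integer in $[0,\min\{x(i)-b(i),\,b(j)-x(j)\}]$ that keeps the point in $\operatorname{dom}f'$. By Theorem 3.1(d), binary search finds it. If $i$ is no longer high after this sweep, the round ends.

Otherwise we claim that $z=x-\chi_i+\chi_j\notin\operatorname{dom}f'$ for every $j$ that is still low. Let $x'$ be the point just after $j$ was processed, so that $x'-\chi_i+\chi_j\notin\operatorname{dom}f'$. We have $z(j)>x'(j)$, and $i$ is the only index at which $z$ is smaller than $x'$. If $z\in\operatorname{dom}f'$, then (EXC) gives $x'-\chi_i+\chi_j\in\operatorname{dom}f'$, a contradiction.

Now choose $j\in V$ so that $y=x-\chi_i+\chi_j$ maximizes $f'$. By the claim $j$ is not low, so $y(j)>b(j)$. Set $x:=y$ and $\underline b(j):=y(j)$.

*Case 2: $x=b$.* Take $i$ with $\underline b(i)<\overline b(i)$, and choose $j\in V$ so that $y=x-\chi_i+\chi_j$ maximizes $f'$. Then $y(j)\ge b(j)$ and $\underline b(j)<\overline b(j)$. Set $x:=y$ and $\underline b(j):=y(j)$.

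*Case 3: no index is high and some $i$ is low.* Choose $j\in V$ so that $y=x+\chi_i-\chi_j$ maximizes $f'$. Then $y(j)<b(j)$. Set $x:=y$ and $\overline b(j):=y(j)$.

By Theorem 3.4 applied to $f'$, the box always retains a maximizer. Each change of the box at least halves a positive integer side length, so there are $O(|V|\log R)$ changes. A sweep creates no high index, and a change of the box, with its move to $y$, creates at most two. A round that leaves the box unchanged removes a high index. Hence there are $O(|V|\log R)$ rounds, each of cost $O(|V|\log R)$. ∎

### 3.3 Gains from a subset of the commodities

Let $f$ be M-concave with bounded effective domain, and let $x\in\operatorname{dom}f$. The *gain function* of $f$ at $x$ is

$$G(T)=\max\{f(z)-f(x)\mid z(k)=x(k)\ \ (k\notin T)\}\qquad(T\subseteq V).$$

A random subset retains, on average, a proportional share of the value of a nonnegative submodular function (see Feige, Mirrokni and Vondrák, 2011). The gain function need not be submodular, but it retains a share proportional to the number of pairs.

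**Lemma 3.6** *For every $T\subseteq V$, we have $\sum_{k\in T}G(T\setminus\{k\})\ge(|T|-2)\,G(T)$.*

**Proof.** We may assume $x=0$ and $f(0)=0$. Let $d$ attain $G(T)$, and put $P=\{k\mid d(k)>0\}$. Let $f'$ be the restriction of $f$ to the box $[0\wedge d,\,0\vee d]$. The function

$$\psi(y)=\max\{f'(z)\mid z\le y\}$$

is the convolution of $f'$ with the separable concave function that is $0$ on $\mathbf Z_+^V$ and $-\infty$ elsewhere. Hence it satisfies Theorem 3.1(c).

For $S\subseteq P$, obtain $y_S$ from $0\vee d$ by setting the coordinates in $S$ to zero, and put $\sigma(S)=\psi(y_S)\ge0$. Since $y_S\vee y_{S'}=y_{S\cap S'}$ and $y_S\wedge y_{S'}=y_{S\cup S'}$, the set function $\sigma$ is submodular. We have $\sigma(\emptyset)=G(T)$. For $k\in P$, a point $z\le y_{\{k\}}$ of the box vanishes outside $T\setminus\{k\}$, so $\sigma(\{k\})\le G(T\setminus\{k\})$. Therefore

$$\sum_{k\in P}\bigl(G(T\setminus\{k\})-G(T)\bigr)\ge\sum_{k\in P}\bigl(\sigma(\{k\})-\sigma(\emptyset)\bigr)\ge\sigma(P)-\sigma(\emptyset)\ge-G(T).$$

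The same argument for $z\mapsto f(-z)$ gives the same bound for the sum over $\{k\mid d(k)<0\}$. If $d(k)=0$, then $G(T\setminus\{k\})=G(T)$. Adding the three parts proves the lemma. ∎

Now let $|V|\ge2$, and let $G_a$ $(a\in S)$ be gain functions of $s=|S|$ M-concave functions on $\mathbf Z^V$. For $B\subseteq S$ put $G(B,T)=\sum_{a\in B}G_a(T)$. Starting from $(s_0,t_0)=(s,|V|)$, define

$$(s_{r+1},t_{r+1})=\begin{cases}(\lceil s_r/2\rceil,\ t_r)&\text{if }s_r>1,\\ (1,\ \lceil t_r/2\rceil)&\text{if }s_r=1\text{ and }t_r>2.\end{cases}$$

The sequence ends at $(s_\rho,t_\rho)=(1,2)$, where $\rho=O(\log(s|V|))$. The numbers $w_r=s_rt_r(t_r-1)$ satisfy $w_{r+1}\le w_r\le6w_{r+1}$. A *sample of level $r$* is a pair of independent, uniformly random sets $B\subseteq S$ and $T\subseteq V$ of sizes $s_r$ and $t_r$.

**Theorem 3.7** *Suppose that $G_a(\{i,j\})\le\tau$ for all $a\in S$ and all distinct $i,j\in V$. Let $\pi_r$ be the probability that a sample of level $r$ has $G(B,T)>\tau$. Then*

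$$G(S,V)\le\tau\Bigl(1+6\sum_{r=0}^{\rho-1}\frac{w_0}{w_r}\,\pi_r\Bigr).$$

**Proof.** Put $(B_0,T_0)=(S,V)$. Successively choose uniformly random subsets $B_{r+1}\subseteq B_r$ and $T_{r+1}\subseteq T_r$ of sizes $s_{r+1}$ and $t_{r+1}$. Then $(B_r,T_r)$ is a sample of level $r$.

We claim that $Y_r=G(B_r,T_r)/w_r$ is a submartingale. When $B_r$ shrinks, the conditional expectation of $Y_{r+1}$ equals $Y_r$ by linearity. When $T_r$ shrinks, delete its elements one at a time. For $|T|=t\ge3$, Lemma 3.6 gives

$$\frac1t\sum_{k\in T}\frac{G(B,T\setminus\{k\})}{(t-1)(t-2)}\ge\frac{G(B,T)}{t(t-1)},$$

which proves the claim.

Let $\kappa$ be the first $r$ with $G(B_r,T_r)\le\tau$. The hypothesis gives $\kappa\le\rho$, and $\Pr[\kappa=r+1]\le\pi_r$. By optional stopping,

$$\frac{G(S,V)}{w_0}\le\mathrm E[Y_\kappa]\le\tau\,\mathrm E\Bigl[\frac1{w_\kappa}\Bigr]\le\tau\Bigl(\frac1{w_0}+\sum_{r=0}^{\rho-1}\frac{\pi_r}{w_{r+1}}\Bigr).$$

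The assertion follows from $w_r\le6w_{r+1}$. ∎

## 4 Computation of equilibria

Throughout this section we assume (A). By Lemma 2.1 and Theorem 3.3, it suffices to find an optimal allocation or to show that there is no allocation. We first modify the economy so that an optimal allocation exists and is likely to be unique. We then build a lower model of the dual function by cutting planes, and finally read the allocation from this model.

We use the following form of the cutting plane method (see also Jiang, Lee, Song and Wong, 2020).

**Theorem 4.1** (Vaidya, 1996) *Given $0<\varepsilon<1\le M$, a deterministic algorithm proposes points of the cube $[-M,M]^d$ one at a time. Suppose that each point is answered by a closed halfspace not containing it. Then the algorithm stops after $O(d\log(2dM/\varepsilon))$ points and $O(d^4\log(2dM/\varepsilon))$ arithmetic operations. When it stops, the intersection of the cube and the halfspaces contains no ball of radius $\varepsilon$.*

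Put $D'=2mD+1$. We add an agent $e$ with the separable concave function

$$v_e(z)=-(2mW+1)\|z\|_1\qquad(\|z\|_\infty\le D'),$$

which is $-\infty$ outside this box. We also add agents with effective domain $\{0\}$ and value $0$, until the set $A$ of agents has $N=ns$ members, where $s=\lceil(m+1)/n\rceil$. Then $N\le m+n$. Put

$$Q_1=16NnD',\qquad Q_2=2NnD'Q_1+1,\qquad R=\bigl(Q_2(2mW+1)+Q_1\bigr)nD'.$$

Draw $\gamma_a(k)$ $(a\in A,\ k\in K)$ independently and uniformly from $\{1,\dots,Q_1\}$. Define integer-valued $\mathrm M^\natural$-concave functions by $f_a(z)=Q_2v_a(z)+\langle\gamma_a,z\rangle$. We have $\log R=O(\log(mnDW))$ and

$$n\le N\le R,\qquad\|x^\circ\|_1\le R,\qquad\|z\|_1\le R,\quad|f_a(z)|\le R\quad(z\in\operatorname{dom}f_a).\tag{1}$$

**Lemma 4.2** (a) *The enlarged economy has an allocation, and all its allocations satisfy $\|x_e\|_\infty<D'$. An optimal allocation for $(v_a\mid a\in A)$ has $x_e=0$ if and only if the original economy has an allocation. In that case it restricts to an optimal allocation of the original economy.*

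(b) *An optimal allocation for $(f_a)$ is optimal for $(v_a\mid a\in A)$. With probability at least $7/8$, the optimal allocation for $(f_a)$ is unique.*

**Proof.** (a): Any bundles in the domains of the original agents leave a remainder $x_e$ with $\|x_e\|_\infty\le2mD$. An allocation with $x_e=0$ has value at least $-mW$, and one with $x_e\neq0$ has value at most $-mW-1$.

(b): The sums $\sum_a\langle\gamma_a,x_a\rangle$ of two allocations differ by less than $Q_2$, which gives the first assertion. Next fix all the random numbers except $\gamma_a(k)$. As a function of $\gamma_a(k)$, the optimal value is a maximum of affine functions with integer slopes in $[-D',D']$, so it has at most $2D'$ breakpoints. Only at a breakpoint can two optimal allocations differ in $x_a(k)$. Thus uniqueness fails with probability at most $Nn\cdot2D'/Q_1=1/8$. ∎

Let $\omega$ be the optimal value for $(f_a)$. Divide $A$ into $n$ groups $A_1,\dots,A_n$ of size $s$. A *profile* of group $g$ is a family $x=(x_a\mid a\in A_g)$ with $x_a\in\operatorname{dom}f_a$. It defines the affine function

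$$\varphi_x(p)=\sum_{a\in A_g}f_a[-p](x_a).$$

Let $F_g(p)$ be the maximum of $\varphi_x(p)$ over all profiles of group $g$. The algorithm keeps a nonempty list $X_g$ of profiles for each group. The dual function and its lower model are

$$F(p)=\langle p,x^\circ\rangle+\sum_gF_g(p),\qquad F_X(p)=\langle p,x^\circ\rangle+\sum_g\max_{x\in X_g}\varphi_x(p).$$

Lemma 2.1 gives $\omega\le F(p)$ for every $p$. Put $\Pi=[-3R,3R]^K$. By (1),

$$|\varphi_x(p)|\le4sR^2,\qquad|F(p)|\le7R^3,\qquad|F_X(p)|\le7R^3\qquad(p\in\Pi).\tag{2}$$

With each $x\in X_g$ we store the coefficients of $\varphi_x$ and a *table*. For all distinct $i,j\in\hat K$ and all $\mu\in\{1,2,4,\dots\}$ with $\mu\le2R$, the table holds

$$\max_{a\in A_g}\bigl\{f_a(x_a+\mu(\chi_j-\chi_i))-f_a(x_a)\bigr\}\tag{3}$$

and an agent attaining this maximum. A table costs $\tilde O(sn^2)$ evaluations and arithmetic operations, and it does not depend on prices. Here and in our uses of Lemma 3.5, each move changes at most two coordinates, so linear terms and $v_e$ can be updated in constant time.

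The next lemma finds a profitable change in one of the $n$ groups for about the cost of examining a single group. Define $\rho$ and $w_r$ as in Section 3.3 with $V=\hat K$, and put $\Lambda=2(1+6\rho)=O(\log R)$.

**Lemma 4.3** *Let $p\in\mathbf R^K$ and $0<\delta<1/2$. For each group $g$, let a profile $x^g$ with its table and a number $\tau_g>0$ be given. There is a randomized procedure, SEARCH, that either gives up or returns a group $g$ and a profile $y$ of that group with*

$$\varphi_y(p)>\varphi_{x^g}(p)+\tau_g .$$

*It uses $\tilde O(sn^2\log(1/\delta))$ evaluations and $\tilde O(sn^2\log(1/\delta)+n^3)$ arithmetic operations. It gives up with probability at most $\delta$ if*

$$\sum_g\bigl(F_g(p)-\varphi_{x^g}(p)\bigr)>\Lambda\sum_g\tau_g.\tag{4}$$

**Proof.** For $a\in A_g$, let $G_a$ be the gain function of the lift of $f_a[-p]$ at $\hat x^g_a$. Then $G(A_g,\hat K)=F_g(p)-\varphi_{x^g}(p)$. By (1), the lifts have their effective domains in $[-R,R]^{\hat K}$.

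SEARCH first scans the tables of $x^1,\dots,x^n$. This takes $\tilde O(n^3)$ operations and no evaluations. If an entry (3) of group $g$ exceeds $\tau_g+\mu(p(j)-p(i))$, it applies the recorded exchange to $x^g$ and returns the result.

Suppose that no entry does. We claim that

$$G_a(\{i,j\})\le2\tau_g\qquad(a\in A_g,\ i\ne j).\tag{5}$$

After interchanging $i$ and $j$ if necessary, a positive gain $G_a(\{i,j\})$ is attained by a move $\mu'(\chi_j-\chi_i)$ with $1\le\mu'\le2R$. Take a power of two $\mu\in(\mu'/2,\mu']$. By Theorem 3.1(d), the move $\mu(\chi_j-\chi_i)$ gains at least half as much. By the scan it gains at most $\tau_g$. This proves (5).

Next, for each $r=0,\dots,\rho-1$, SEARCH makes $\lceil(w_0/w_r)\ln(1/\delta)\rceil$ independent trials. A trial draws a group $g$ with probability proportional to $\tau_g$, and then a sample $(B,T)$ of level $r$ from $(A_g,\hat K)$. It computes $G(B,T)$ by applying Lemma 3.5 to each $a\in B$, with only the coordinates in $T$ as variables. If $G(B,T)>2\tau_g$, the trial succeeds, and SEARCH returns $x^g$ with the bundles of the agents in $B$ replaced by the maximizers found. If no trial succeeds, SEARCH gives up.

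A trial of level $r$ costs $\tilde O(s_rt_r^2)=\tilde O(w_r)$. Each level therefore costs $\tilde O(w_0\log(1/\delta))$, where $w_0=sn(n+1)$. This gives the stated bounds.

Let $q_r$ be the success probability of a trial of level $r$. By (5), Theorem 3.7 applies to group $g$ with $\tau=2\tau_g$. Summing over the groups, we obtain

$$\sum_gG(A_g,\hat K)\le2\Bigl(1+6\sum_{r=0}^{\rho-1}\frac{w_0}{w_r}\,q_r\Bigr)\sum_g\tau_g .$$

If (4) holds, then $q_r>w_r/w_0$ for some $r$. The probability that all trials of that level fail is at most $\delta$. ∎

We now use SEARCH to supply the halfspaces in Theorem 4.1. Put $\eta=1/(16R)$.

**Lemma 4.4** *With $\tilde O(Nn^2)$ evaluations and $\tilde O(Nn^2+n^4)$ arithmetic operations, one can compute lists $X_1,\dots,X_n$ with $\tilde O(n)$ profiles in all, and a number $\alpha\le\min_\Pi F_X$. For every choice of $\gamma$, we have $\alpha\ge\omega-\eta$ with probability at least $7/8$.*

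**Proof.** Each list starts with one profile, formed from known points of the effective domains. Put $\alpha=-7R^3$ and $\beta=7R^3$. By (2),

$$\alpha\le\min_\Pi F_X\tag{6}$$

and $\beta\ge\omega$. Adding profiles to the lists preserves (6).

While $\beta-\alpha>\eta$, we perform the following *stage*. Put

$$\Gamma=\frac{\beta-\alpha}{4\Lambda+2},\qquad\varepsilon=\frac{\min\{1,\Gamma\}}{12R^2},$$

and consider the following system in $(p,u)\in\mathbf R^K\times\mathbf R^n$:

$$p\in\Pi,\qquad u_g\ge\varphi_x(p)\quad(1\le g\le n,\ x\in X_g),\qquad\langle p,x^\circ\rangle+\sum_gu_g\le\alpha+\Gamma.\tag{7}$$

Run the algorithm of Theorem 4.1 with $d=2n$, $M=5R^3$ and this $\varepsilon$. A proposed point that violates (7) is answered by a violated inequality. For a point $(p,u)$ that satisfies (7), choose $x^g\in X_g$ maximizing $\varphi_x(p)$, and call SEARCH with

$$\tau_g=u_g-\varphi_{x^g}(p)+\Gamma/n>0 .$$

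The parameter $\delta$ is fixed below. If SEARCH returns $g$ and $y$, add $y$ to $X_g$ and compute its table. Since $\varphi_y(p)>u_g$, the point violates the new inequality of (7), which we give as the answer. The stage ends in one of two ways.

(i) SEARCH gives up. We then set $\beta:=(\alpha+\beta)/2$.

(ii) The algorithm of Theorem 4.1 stops. We then set $\alpha:=\alpha+\Gamma/2$.

In the analysis of these cases, $\alpha$ and $\beta$ denote the values before the update.

In case (i), (6) and (7) give

$$\sum_g\tau_g=\langle p,x^\circ\rangle+\sum_gu_g-F_X(p)+\Gamma\le2\Gamma,\qquad F_X(p)\le\alpha+\Gamma .$$

Say that SEARCH *errs* if it gives up although (4) holds. If it did not err, then

$$\omega\le F(p)\le F_X(p)+2\Lambda\Gamma\le\alpha+(2\Lambda+1)\Gamma=(\alpha+\beta)/2 .$$

Thus $\beta\ge\omega$ is maintained as long as no call errs.

In case (ii), we show that (6) is maintained. Suppose that $F_X(p^0)<\alpha+\Gamma/2$ for some $p^0\in\Pi$, with the lists as they are at the end of the stage. Choose $p^1$ with $\|p^1-p^0\|_\infty\le\varepsilon$ and $p^1+[-\varepsilon,\varepsilon]^K\subseteq\Pi$. Put $u^1_g=\max_{x\in X_g}\varphi_x(p^0)+3sR\varepsilon$. By (1), every $(p,u)$ within $\ell_\infty$-distance $\varepsilon$ of $(p^1,u^1)$ satisfies

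$$\varphi_x(p)\le\varphi_x(p^0)+2sR\varepsilon\le u_g\qquad(x\in X_g)$$

and

$$\langle p,x^\circ\rangle+\sum_gu_g\le F_X(p^0)+(2R+3NR+n)\varepsilon\le F_X(p^0)+6R^2\varepsilon\le\alpha+\Gamma .$$

These points satisfy (7), so they lie in every halfspace given as an answer. By (2) they also lie in $[-M,M]^{2n}$. They include a ball of radius $\varepsilon$, contrary to Theorem 4.1.

It remains to count. Each stage multiplies $\beta-\alpha$ by a positive factor of at most $1-1/(8\Lambda+4)$, so there are $O(\log^2R)$ stages. Since $\Gamma>\eta/(4\Lambda+2)$, each stage proposes $O(n\log R)$ points. The total number of points is therefore at most a number $\nu=O(n\log^3R)$ that does not depend on the random choices. We take $\delta=1/(8\nu)$. With probability at least $7/8$ no call errs, and then finally $\alpha\ge\beta-\eta\ge\omega-\eta$.

The lists contain at most $n+\nu$ profiles, so checking (7) takes $\tilde O(n^2)$ operations. Each point causes at most one call of SEARCH and one new table. The total cost is $\tilde O(n\cdot sn^2)=\tilde O(Nn^2)$ evaluations and $\tilde O(Nn^2+n^4)$ operations, including those of Theorem 4.1. ∎

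The lists determine the allocation without any further evaluations.

**Lemma 4.5** *From the output of Lemma 4.4 one can compute integer vectors $(x_a\mid a\in A)$ with $\tilde O(Nn+n^4)$ arithmetic operations. If the optimal allocation for $(f_a)$ is unique and $\alpha\ge\omega-\eta$, then these vectors form that allocation.*

**Proof.** Let $\Delta$ be the set of weights $\lambda_x\ge0$ on the listed profiles with $\sum_{x\in X_g}\lambda_x=1$ for each $g$. For $a\in A_g$ put $\xi_a=\sum_{x\in X_g}\lambda_xx_a$. Define the concave function

$$\Phi(\lambda)=\min_{p\in\Pi}\Bigl\{\langle p,x^\circ\rangle+\sum_x\lambda_x\varphi_x(p)\Bigr\}=\sum_x\lambda_x\varphi_x(0)-3R\,\Bigl\|x^\circ-\sum_a\xi_a\Bigr\|_1 .$$

By (1) and (2), $|\Phi|\le7R^3$ on $\Delta$. By the minimax theorem, $\max_\Delta\Phi=\min_\Pi F_X\ge\alpha$.

We first find a point of $\Delta'=\{\lambda\in\Delta\mid\Phi(\lambda)\ge\alpha-\eta\}$. Eliminate one weight in each group, leaving $d=\tilde O(n)$ variables. If $d=0$ there is nothing to do. Otherwise $[0,1/d]^d\subseteq\Delta\subseteq[0,1]^d$. By concavity, shrinking $\Delta$ towards a maximizer of $\Phi$ by the factor $\theta=\eta/(14R^3)$ gives a subset of $\Delta'$. Hence $\Delta'$ contains a ball of radius $\theta/(2d)$.

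With $O(dn)$ operations we can test whether a point is in $\Delta'$ and, if it is not, separate it from $\Delta'$. We use either an inequality of $\Delta$ or the linear inequality given by a minimizing $p$. The algorithm of Theorem 4.1, with $M=1$ and $\varepsilon=\theta/(2d)$, must therefore propose some $\lambda\in\Delta'$ within $\tilde O(n^4)$ operations. We obtain $x_a$ by rounding each coordinate of the corresponding $\xi_a$ to a nearest integer.

Now suppose that $(x_a^*)$ is the unique optimal allocation and $\alpha\ge\omega-\eta$. Fix $a\in A$, $k\in K$ and $\sigma\in\{1,-1\}$, and add the term $\sigma z(k)/(2R)$ to $f_a(z)$. This changes the difference between the values of two allocations by at most $1$. The values were integers before the change, so $x^*$ remains optimal. By Theorem 3.2, some $p$ supports $x^*$ for the modified functions.

By Lemma 4.2(a), $x_e^*\pm\chi_j\in\operatorname{dom}f_e$ for all $j\in K$. Comparing $x_e^*$ with these points gives $|p(j)|\le2R+1$, so $p\in\Pi$.

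At prices $p$, every agent weakly prefers its bundle in $x^*$ to its bundle in any listed profile, with respect to the modified functions. Averaging these inequalities with the weights $\lambda$ and summing over the agents gives

$$\sum_x\lambda_x\varphi_x(p)+\frac{\sigma\,\xi_a(k)}{2R}\le\omega-\langle p,x^\circ\rangle+\frac{\sigma\,x_a^*(k)}{2R}.$$

Hence $\sigma(\xi_a(k)-x_a^*(k))\le2R(\omega-\Phi(\lambda))\le4R\eta=1/4$. This holds for both signs, so rounding yields $x^*_a(k)$. ∎

**Theorem 4.6** *Under (A), a randomized algorithm finds an optimal allocation of the original economy or reports that there is no allocation. Its answer is always correct. It uses $\tilde O(mn^2+n^3)$ evaluations and $\tilde O(mn^2+n^4)$ arithmetic operations in expectation.*

**Proof.** An attempt draws $\gamma$ and applies Lemmas 4.4 and 4.5. It then checks that the resulting vectors form an allocation of the enlarged economy, and it checks by Theorem 3.3 that this allocation has a supporting vector for $(v_a\mid a\in A)$. If either check fails, we make a new attempt.

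An accepted allocation is optimal by Lemma 2.1, and Lemma 4.2(a) then gives the correct answer for the original economy. By Lemmas 4.2(b), 4.4 and 4.5 and Theorem 3.2, each attempt is accepted with probability at least $3/4$. The bounds follow from $N\le m+n$. ∎

We next show that the term $mn^2$ cannot be avoided. The proof reduces the problem to a search for one hidden production.

**Theorem 4.7** *Suppose that a randomized algorithm decides the existence of an equilibrium correctly with probability at least $2/3$ on every instance satisfying (A). Then, for all $m,n\ge2$, it makes at least $(m-1)\lfloor n^2/4\rfloor/3$ evaluations in expectation on some instance with $D=W=1$. The same bound holds for finding an equilibrium when one is known to exist.*

**Proof.** Divide $K$ into sets $I$ and $J$ with $|I||J|=\lfloor n^2/4\rfloor$, and let $x^\circ=\chi_I$. There is one consumer. Its utility is $1$ on $\{\chi_I-\chi_i+\chi_j\mid i\in I,\ j\in J\}$ and $-\infty$ elsewhere. This function is M-concave, because its effective domain is the set of bases of a partition matroid.

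There are $m-1$ producers. In the economy $E_0$, every cost function is $0$ at the origin and $+\infty$ elsewhere. For $l\in L$, $i\in I$ and $j\in J$, the economy $E_{lij}$ differs from $E_0$ only in that $C_l(\chi_j-\chi_i)=0$. All these cost functions are $\mathrm M^\natural$-convex. The same initial points are supplied in every instance.

The economy $E_0$ has no allocation, whereas $E_{lij}$ has an equilibrium with $p=0$. With the same random choices, the runs on $E_0$ and $E_{lij}$ coincide unless $C_l(\chi_j-\chi_i)$ is evaluated. The run on $E_0$ must therefore make this evaluation with probability at least $1/3$. Summing over $(l,i,j)$ proves the first assertion.

For the second, give the consumer utility $0$ at $\chi_I$ as well. The utility is then the linear function $\sum_{j\in J}x(j)$ on the bases of a matroid, namely the $|I|$-element sets with at most one element of $J$. It is thus still M-concave. Now $E_0$ has an equilibrium with $p=\chi_J$, and all its productions are zero. The economy $E_{lij}$ has an equilibrium with $p=0$, and by Lemma 2.1 all its equilibria have $y_l=\chi_j-\chi_i$. The correct outputs again differ, so the same argument applies. ∎

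If there is no allocation, there is no equilibrium. Otherwise, by Lemma 2.1, the equilibrium price vectors are exactly the nonnegative vectors supporting the allocation found in Theorem 4.6. Theorems 3.3, 4.6 and 4.7 thus give our main result.

**Theorem 4.8** *Consider economies with $m\ge2$ agents and $n\ge2$ indivisible commodities whose $\mathrm M^\natural$-convex costs and $\mathrm M^\natural$-concave utilities satisfy (A). A randomized algorithm, whose answer is always correct, decides whether an equilibrium exists. If one exists, it finds equilibrium consumptions and productions, the smallest equilibrium price vector and, when the equilibrium price vectors form a bounded set, the largest. In expectation it uses*

$$\tilde O(mn^2+n^3)\ \text{evaluations}\qquad\text{and}\qquad\tilde O(mn^2+n^4)\ \text{arithmetic operations}.$$

*Every algorithm for this problem that is correct with probability at least $2/3$ needs $\Omega(mn^2)$ evaluations in expectation on some instance. For $m\ge n$, the number of evaluations is therefore optimal up to a fixed power of $\log(mnDW)$.*
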